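\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}[subsubsection]{Lemma}
\newtheorem{proposition}[subsubsection]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[subsubsection]{Example}
\newtheorem{definition}[subsubsection]{Definition}
\newtheorem{remark}[subsubsection]{Remark}

\newcommand{\Exp}{\mathrm{Exp}_\sigma}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\br}[1]{\langle #1\rangle}

\title[A L\'evy--Khintchine formula for $\Lambda$-distributions]{A L\'evy--Khintchine formula for matrix group $\Lambda$-distributions}
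\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The eigenvalue statistics of a compact matrix group, taken jointly with their complex conjugates, are recorded by a $\sigma$-moment generating function. Its limit has been computed for the classical groups and for some families of monomial groups. We determine all limits, along arbitrary sequences of compact matrix groups, whose limiting trace $\xi$ satisfies $\EE[e^{2|\xi|}]<\infty$. They are exactly the averages over a compact group of the plethystic exponential of a sum of drift, Gaussian and iterated jump terms. For finite groups we determine all limits with $\EE[e^{|\xi|^\alpha}]<\infty$ for some $\alpha>2/3$. The constants $2$ and $2/3$ are sharp, and in both cases all exponential moments turn out to be finite. The proofs use the classification of finite simple groups. We also compute, in degrees at most $n-2$, the generating function of every compact monomial group of degree $n\geq 9$ whose permutation part contains the alternating group.
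\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix a finite dimensional Hermitian space $V$ and a closed subgroup $G\leq \mathrm U(V)$. Evaluating a symmetric function $f$ at the eigenvalues of a Haar random element of $G$ gives a random variable $X_{G,f}$. Howe \cite{Howe} calls the functional $f\mapsto\EE[X_{G,f}]$ the \emph{$\Lambda$-distribution} of $G$. These variables are complex, so, as Howe does for the unitary groups, we record them together with their conjugates in the \emph{joint $\sigma$-moment generating function}
\[
Z_G=\EE\bigl[\Exp(X_Gh_1+\overline X_G\bar h_1)\bigr]=\sum_{\tau,\tau'}\EE\bigl[X_{G,h_\tau}\overline{X_{G,h_{\tau'}}}\bigr]\,m_\tau\bar m_{\tau'}.
\]
Here $h_\tau$ and $m_\tau$ are the complete and monomial symmetric functions in $t_1,t_2,\dots$, and a bar on them indicates a second alphabet $\bar t_1,\bar t_2,\dots$. Putting $\bar t=0$ gives the ordinary $\sigma$-moment generating function. If all traces in $G$ are real, the two series determine each other. Limits of series are always taken coefficientwise.

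\begin{example}\label{ex.known}
Put $\bar t=0$. By \cite[Theorem~A]{Howe}, the orthogonal, symplectic and symmetric groups have the limits $\Exp(h_2)$, $\Exp(e_2)$ and $\Exp(h_1+h_2+\cdots)$. Bertucci, Van Blarcom, Glancy, Howe, Madden, Miller, Pal, Papagrigoriou, Raikman and Tran \cite[Theorem~B]{Poly} obtained the limit
\[ \Exp(h_r+h_{2r}+h_{3r}+\cdots) \]
for the monomial groups $\mu_r^n\rtimes\Gamma_n$, where the degree of transitivity of $\Gamma_n$ tends to infinity. They obtained the same limit with $r=2$ for the Weyl groups of type $D_n$.
\end{example}

In \cite[Remark~3.2.5]{Poly} they ask which sequences of matrix groups have simple limits of this kind. We find all the limits that satisfy a tail condition on the trace, with no assumption on the structure of the groups. The other work closest to ours is the following.
\begin{itemize}
\item Diaconis and Tung \cite{DT} use P\'olya's composition formula to prove compound Poisson limit laws for cycle counts in wreath products of permutation groups. Compound Poisson laws for the trace on complex reflection groups appear in \cite{BBCC,Banica}.
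\item Larsen \cite{Larsen} decides when the trace distribution of a compact matrix group is a limit of other such distributions. Guralnick and Tiep \cite{GT} classify groups whose low trace moments equal those of the ambient classical group. Kantor, Liebeck and Macpherson \cite{KLM} classify large primitive permutation groups with boundedly many orbits on $5$-tuples.
\item Bodor \cite{Bodor}, refining work of Lachlan, builds the automorphism groups of $\omega$-categorical monadically stable structures from finite groups by products, finite extensions and wreath products. This class is tied to slow orbit growth in \cite{Braunfeld,BBH}. It suggested the recursive shape of our answer.
\end{itemize}

\subsection{Contributions}
\begin{enumerate}
\item Theorem~\ref{thm.wreath} computes $Z_G$ in degrees at most $n-2$ when $G$ permutes $n\geq9$ summands of $V$ as the alternating or symmetric group, provided some element is the identity on one summand and moves another. This proviso is automatic for monomial groups. The extension need not split and its kernel is not prescribed.
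\item Theorem~\ref{thm.compact} classifies the limits of $Z_{G_n}$, for compact matrix groups $G_n$, whose limiting trace $\xi$ has $\EE[e^{2|\xi|}]<\infty$. They are exactly the series given by a plethystic L\'evy--Khintchine formula. Each limit in Example~\ref{ex.known} uses just one Gaussian or jump term of this formula.
\item Theorem~\ref{thm.finite} gives the classification for finite groups under the weaker hypothesis that $\EE[e^{|\xi|^\alpha}]<\infty$ for some $\alpha>2/3$. In particular it covers every limit of finite groups whose trace has a classical moment generating function near the origin.
\end{enumerate}
The constants $2$ and $2/3$ are sharp (Example~\ref{ex.sharp}). Limits with heavier tails exist, and we do not classify them. The classification of finite simple groups is used to show that the lists in Theorems~\ref{thm.compact} and~\ref{thm.finite} are complete.

\subsection{Organization}
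Notation and some moment inequalities are in \S\ref{s.prelim}. Theorem~\ref{thm.wreath} is stated and proved in \S\ref{s.wreath}. In \S\ref{s.limits} we state Theorems~\ref{thm.compact} and~\ref{thm.finite} and construct the limits. In \S\ref{s.tame} we show that there are no others satisfying the tail conditions.

\section{Preliminaries}\label{s.prelim}

\subsection{Groups}\label{ss.groups}
Groups are compact, subgroups are closed, homomorphisms are continuous, and representations are unitary and finite dimensional. We write $\Sigma_n$ and $\Alt_n$ for the symmetric and alternating groups on $[n]=\{1,\dots,n\}$. The \emph{natural} representation of $\Alt_n$ or $\Sigma_n$ is the $(n-1)$-dimensional summand of $\CC^n$. That of a classical group is the defining one, with $\mathrm{Sp}(n)\leq\mathrm U(2n)$.

A \emph{decomposition} of a representation $V$ of $G$ is an orthogonal direct sum $V=\bigoplus_{x\in\Omega}V_x$ of nonzero subspaces permuted by $G$. Decompositions correspond to $G$-stable commutative unital $*$-subalgebras of $\End(V)$. We call $V$ \emph{primitive} if it has no decomposition with $|\Omega|\geq2$.

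Given a nonabelian simple group $T$ and a homomorphism $G\to\Aut(T)$, a subgroup of $G$ \emph{covers} $T$ if its image contains $T$. If two subgroups normalize each other and cover $T$, then so does their intersection, because it contains their commutator.

\subsection{Series}
A \emph{$K$-series} is a power series in the $t_i$ and $\bar t_i$, symmetric in each alphabet, whose coefficients are isomorphism classes of representations of $K$. We view it as a graded representation. The plethysms $h_j\circ P$ and $e_j\circ P$ are then its symmetric and exterior powers, and $\Exp(P)=\sum_j h_j\circ P$ if $P$ has no constant term. We write $P_{\geq2}$ for the part of total degree at least $2$, and $P^N$ for the invariants of a normal subgroup $N$. Thus $P^K$ is a series with integer coefficients, the Haar average of the character of $P$. Put
\[ \br V=Vh_1+\overline V\bar h_1,\qquad\text{so that}\qquad Z_G=(\Exp\br V)^G. \]

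A homomorphism $\phi:K'\to K$ is \emph{open} if its image has finite index. In that case we put $\phi_*P=\Ind_{\phi(K')}^K(P^{\ker\phi})$. This operation is adjoint to pullback. Since $\Exp$ turns sums into products, the tensor induction of $\Exp(P)$ from a subgroup of finite index is $\Exp(\Ind P)$.

\subsection{Moments}
Write
\[ M_k(G,V)=\EE\bigl[|\tr g|^{2k}\bigr]=\dim\bigl(\End(V)^{\otimes k}\bigr)^G, \]
omitting arguments that are clear. This is the coefficient of $t_1\cdots t_k\bar t_1\cdots\bar t_k$ in $Z_G$, and it also makes sense for projective representations. We use the following facts freely. Passing to a subrepresentation does not increase $M_k$. Passing to a subgroup of index $c$ multiplies it by at most $c$. The $G$-module $\End(V)$ has length at most $M_2$. If $\dim V\geq k$ then $M_k\geq k!$. For projective representations, $M_k(A\otimes S)\geq M_k(A)M_k(S)$.

\begin{lemma}\label{lem.moments}
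Let $V=\bigoplus_{x\in\Omega}V_x$ be a decomposition.
\begin{enumerate}
\item $M_k(G,V)\geq M_k(G_x,V_x)$, strictly if $k=2$ and $|\Omega|\geq2$.
\item $M_k(G,V)\geq k!\,o_k$, where $o_k$ is the number of orbits on injective $k$-tuples in $\Omega$.
\item Let $k=br$, let $x_1,\dots,x_r\in\Omega$ be distinct with common stabilizer $G'$, and let $\delta=\dim\End_{G'}\bigl(\bigotimes_iV_{x_i}^{\otimes b}\bigr)$. Then
\[ M_k(G,V)\geq \frac{k!^2}{b!^{2r}\,r!}\,\delta. \]
For fixed $b$, the factor in front of $\delta$ is $k^{(2-1/b-o(1))k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mathbf x\in\Omega^k$ put $V_{\mathbf x}=V_{x_1}\otimes\cdots\otimes V_{x_k}$. In $\End(V^{\otimes k})=\bigoplus\mathrm{Hom}(V_{\mathbf x},V_{\mathbf y})$, keep only the terms in which $\mathbf y$ is a rearrangement of $\mathbf x$. For these, $G_{\mathbf y}=G_{\mathbf x}$ and $V_{\mathbf y}\cong V_{\mathbf x}$. Hence
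\[ M_k(G,V)\geq\sum_{\mathbf x\in\Omega^k/G}|\Sigma_k\mathbf x|\cdot\dim\End_{G_{\mathbf x}}(V_{\mathbf x}). \]
All terms are positive, which gives (1) and (2). For (3), use the $k!/b!^r$ tuples in which each $x_i$ occurs $b$ times. A $G$-orbit contains at most $r!$ of them.
\end{proof}

\section{\texorpdfstring{$\Lambda$}{Lambda}-distributions of imprimitive groups}\label{s.wreath}

\subsection{Relative wreath products}
For a normal subgroup $N$ of $H$, put
\begin{align*}
H\wr_N\Sigma_n&=\{(u_1,\dots,u_n;w)\in H\wr\Sigma_n: u_1N=\cdots=u_nN\},\\
E_n(N)&=\{(u_1,\dots,u_n;w)\in N\wr\Alt_n: u_1\cdots u_n\in[N,N]\},
\end{align*}
where $[N,N]$ is the closed derived subgroup. The first group maps onto $H/N$ with kernel $N\wr\Sigma_n$. The second is normal in the first, and $(N\wr\Sigma_n)/E_n(N)$ is abelian. Infinite analogues of the first group occur in the theory of finite covers; see \cite{BB,Bodor}.

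\subsection{The main result}

\begin{maintheorem}[Groups permuting summands as $\Alt_n$ or $\Sigma_n$]\label{thm.wreath}
Let $n\geq9$, and let $G\leq\mathrm U(V)$ permute the summands of a decomposition $V=V_1\oplus\cdots\oplus V_n$ as $\Alt_n$ or $\Sigma_n$. Assume that
\begin{equation}\tag{$*$}
\text{some element of $G$ is the identity on $V_1$ and moves another summand.}
\end{equation}
Let $H$ be the group induced on $W=V_1$ by its stabilizer. Let $N\trianglelefteq H$ be the subgroup induced by those elements of the stabilizer that are the identity on $V_2$.
\begin{enumerate}
\item For suitable identifications $V_x\cong W$ we have $E_n(N)\leq G\leq H\wr_N\Sigma_n$, and $G$ maps onto $H/N$.
\item Put $R=(\Exp\br W)^N$, viewed as a $G$-series through $G\to H/N$. In degrees at most $n-2$,
\[ (\Exp\br V)^{E_n(N)}=\Exp(R-1)\qquad\text{and}\qquad Z_G=\bigl(\Exp(R-1)\bigr)^{H/N}. \]
\end{enumerate}
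\end{maintheorem}

\begin{example}
If $\dim W=1$, then $H$ is abelian, so $(*)$ holds. If moreover $G$ is finite, then $N=\mu_r$ and $H=\mu_s$ with $r\mid s$. At $\bar t=0$ and in degrees at most $n-2$, the series $Z_G$ then consists of the terms of $\Exp(h_r+h_{2r}+\cdots)$ of degree divisible by $s$. The limits in \cite[Theorem~B]{Poly} are the cases $r=s$. The range $n-2$ is optimal, since $\Alt_n$ has an invariant in $\bigwedge^{n-1}\CC^n$ and $\Sigma_n$ does not.
\end{example}

\subsection{Tools}

\begin{lemma}\label{lem.E}
Let $n\geq5$. A subgroup $Q\leq N\wr\Sigma_n$ that is normalized by $E_n(N)$ and covers $\Alt_n$ contains $E_n(N)$.
\end{lemma}

\begin{proof}
Let $d_{xy}(u)\in N^n$ have $u$ in place $x$, $u^{-1}$ in place $y$, and $1$ elsewhere. If $c\in Q$ lies over $(12)(34)$, then $[d_{13}(u),c]\in Q\cap N^n$ has first entry $u$ and fifth entry $1$. Its commutator with $d_{15}(v)$ is $([u,v],1,\dots,1)$. So $Q\supseteq[N,N]^n$, and we may assume that $N$ is abelian.

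If now $c\in Q$ lies over $(123)$, then $[d_{14}(u),c]=d_{12}(u)$. So $Q$ contains the kernel of the product map $N^n\to N$. The quotient of $N\wr\Sigma_n$ by this kernel is $N\times\Sigma_n$, and the derived subgroup of the image of $Q$ there is $1\times\Alt_n$.
\end{proof}

The next lemma is a form of P\'olya's composition formula.

\begin{lemma}\label{lem.polya}
Let $W$ be a representation of $H$, let $N\trianglelefteq H$, and let $n\geq2$. For a linear character $\chi$ of $N$, let $R_\chi$ be the $\chi$-isotypic part of $\Exp\br W$, and put $R=R_1$. Then
\[ (\Exp\br{W^n})^{N\wr\Sigma_n}=h_n\circ R,\qquad (\Exp\br{W^n})^{E_n(N)}=\sum_\chi(h_n+e_n)\circ R_\chi. \]
In degrees at most $n-2$, both equal $\Exp(R-1)$ as $H\wr_N\Sigma_n$-series.
\end{lemma}

\begin{proof}
We have $\Exp\br{W^n}=(\Exp\br W)^{\otimes n}$. The invariants of $N^n$ are $R^{\otimes n}$, and those of $N^n\cap E_n(N)$ are $\bigoplus_\chi R_\chi^{\otimes n}$. Taking invariants under $\Sigma_n$ and $\Alt_n$ respectively gives the two formulas. The terms with $\chi\neq1$ have degree at least $n$, and $e_n\circ R$ has degree at least $n-1$. Finally, $h_n\circ R=\sum_{j\leq n}h_j\circ(R-1)$.
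\end{proof}

\begin{remark}
For the reflection group $G(r,p,n)$, the invariants are the terms $h_n\circ R_\chi$ with $\chi$ trivial on $\mu_{r/p}$. At $\bar t=0$ this gives, in all degrees,
\[ Z_{G(r,p,n)}=\sum_{j=0}^{p-1}h_n\circ\Bigl(\sum_{a\equiv jr/p \bmod r}h_a\Bigr). \]
For $r=p=2$, the lowest term with $j=1$ is the correction $h_n$ of \cite[Theorem~B-(2)]{Poly}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm.wreath}}
Part (2) follows from part (1) and Lemma~\ref{lem.polya}, so we prove (1).

For $I\subseteq[n]$, let $C_I\leq G$ be the subgroup acting as the identity on $V_I=\bigoplus_{x\in I}V_x$. The group $C_x$ is normal in $G_x$, so by $(*)$ it covers $\Alt([n]\setminus\{x\})$. Suppose that $1\leq|I|\leq n-5$, and let $G_{(I)}=\bigcap_{x\in I}G_x$. For each $x\in I$, the group $C_x\cap G_{(I)}$ is normal in $G_{(I)}$ and covers $\Alt([n]\setminus I)$. By \S\ref{ss.groups},
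\begin{equation}\label{eq.cover}
C_I\text{ covers }\Alt([n]\setminus I)\qquad\text{for }1\leq|I|\leq n-5.
\end{equation}

For $x,y\in[n]$ choose $o\notin\{x,y\}$. Let $\cN(x,y)$ be the set of maps $V_x\to V_y$ induced by elements of $C_o$; it is nonempty. It does not depend on $o$, because $C_{\{x,y\}}$ is transitive on the choices of $o$, and conjugation by this group does not change the induced map. The sets $\cN(x,y)$ therefore form a connected groupoid that is stable under conjugation by $G$, and $\cN(1,1)=N$.

Identify $V_x$ with $W$ by an element of $\cN(1,x)$. Then every $\cN(x,y)$ becomes $N$. If $g\in G$ has components $u_x:V_x\to V_{gx}$, stability says that $u_yNu_x^{-1}=N$. So the $u_x$ normalize $N$ and lie in one coset of $N$. After multiplying $g$ by an element of some $C_o$, whose components lie in $N$, we may assume that $g$ fixes $1$. Hence this coset lies in $H$. Thus $G\leq H\wr_N\Sigma_n$, and $G\to H/N$ is onto by the definition of $H$.

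Now let $|J|=5$, $x\in J$, $y\notin J$, $I=J\setminus\{x\}$ and $u\in N$. Choose $g\in C_y\cap G_x$ acting as $u$ on $V_x$. After multiplying by an element of $C_{\{x,y\}}$, we may assume that $g\in G_{(I)}$. Since $|I|=4\leq n-5$, there is $s\in C_I$ with $sy=x$. Then $sgs^{-1}$ is the identity on $V_x$ and agrees with $g$ on $V_I$. So $g(sgs^{-1})^{-1}$ acts as $u$ on $V_x$ and as the identity on $V_I$. Also, elements of $C_y$ induce all permutations of $J$. Hence the stabilizer of $J$ induces on $V_J$ a group containing $N\wr\Sigma_J$.

It follows that $C_{[n]\setminus J}$ is a normal subgroup of $N\wr\Sigma_J$. By \eqref{eq.cover} and Lemma~\ref{lem.E}, it contains the copy of $E_5(N)$ supported on $J$. As $J$ varies, these copies generate $E_n(N)$. \qed

\section{Limiting \texorpdfstring{$\Lambda$}{Lambda}-distributions}\label{s.limits}

\subsection{L\'evy exponents}\label{ss.levy}

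\begin{definition}
The \emph{L\'evy exponents} over compact groups $K$ form the smallest class of series containing every $K$-series
\begin{equation}\label{eq.levy}
F=\br A+\sum_i\phi_{i*}\bigl(h_2\circ\br{Y_i}\bigr)+\sum_j\psi_{j*}\bigl(\Exp F_j\bigr)_{\geq2}.
\end{equation}
Here the sums are finite and may be empty, $A$ is a representation of $K$, the maps $\phi_i:K_i'\to K$ and $\psi_j:K_j''\to K$ are open homomorphisms, $Y_i$ is a representation of $K_i'$, and $F_j$ is a L\'evy exponent over $K_j''$.

The three kinds of term are called \emph{drift}, \emph{Gaussian} and \emph{jump} terms. An exponent is \emph{toral} if it can be built with no Gaussian term at any stage, using only groups (including $K$) with abelian identity component.
\end{definition}

The names come from the classical expression $az+\frac12bz^2+\int(e^{zx}-1-zx)\,d\nu(x)$. L\'evy exponents are clearly closed under sums and under induction from subgroups of finite index. They are also closed under pullback along a surjection $\widetilde K\to K$: replace each $K'\to K$ by $K'\times_K\widetilde K\to\widetilde K$, and recurse.

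\subsection{The main results}
Suppose that $Z_{G_n}\to Z$, and let $M_k=\lim M_k(G_n)$. A \emph{limiting trace} $\xi$ is a subsequential limit in law of the trace of a Haar random element of $G_n$. One exists by tightness, and $\EE[|\xi|^{2k}]=M_k$. The conditions in the two theorems below depend only on the $M_k$. Indeed, $\EE[e^{c|\xi|}]<\infty$ if and only if $\sum c^{2k}M_k/(2k)!<\infty$. Likewise, $\EE[e^{|\xi|^\alpha}]<\infty$ for some $\alpha>2/3$ if and only if
\begin{equation}\label{eq.moderate}
M_k\leq k^{\beta k}\quad\text{for some $\beta<3$ and all large $k$.}
\end{equation}

\begin{maintheorem}[Limits of compact groups]\label{thm.compact}
For a series $Z$, the following are equivalent.
\begin{enumerate}
\item $Z=\lim Z_{G_n}$ for some compact matrix groups $G_n$, and $\EE[e^{2|\xi|}]<\infty$.
\item $Z=\lim Z_{G_n}$ for some compact matrix groups $G_n$, and $\EE[e^{c|\xi|}]<\infty$ for all $c>0$.
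\item $Z=(\Exp F)^K$ for a L\'evy exponent $F$ over a compact group $K$.
\end{enumerate}
\end{maintheorem}

\begin{maintheorem}[Limits of finite groups]\label{thm.finite}
For a series $Z$, the following are equivalent.
\begin{enumerate}
\item $Z=\lim Z_{G_n}$ for some finite matrix groups $G_n$, and $\EE[e^{|\xi|^\alpha}]<\infty$ for some $\alpha>2/3$.
\item $Z=\lim Z_{G_n}$ for some finite matrix groups $G_n$, and $\EE[e^{c|\xi|}]<\infty$ for all $c>0$.
\item $Z=(\Exp F)^K$ for a toral L\'evy exponent $F$ over a compact group $K$.
\end{enumerate}
\end{maintheorem}

\begin{example}
A drift alone gives the series of a fixed compact matrix group. Now take $K=1$. The Gaussian terms of the natural representations of $\mathrm O(1)$, $\mathrm U(1)$ and $\mathrm{Sp}(1)$ are
\[ h_2\circ(h_1+\bar h_1),\qquad h_1\bar h_1,\qquad e_2\circ(h_1+\bar h_1). \]
They give the limits of the classical groups. For $r\geq2$, the jump term of $\br\CC$ over $\mu_r$ is $h_r+h_{2r}+\cdots$ at $\bar t=0$. Nesting one term inside another gives, for instance, $\Exp(\Exp(h_2)-1)$, which is the limit at $\bar t=0$ for $\mathrm O(n)\wr\Sigma_n$.
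\end{example}

\begin{example}[Sharpness]\label{ex.sharp}
The group $\mathrm U(n)\times\mathrm U(n)$ acting on $\CC^n\otimes\CC^n$ has a limit with $M_k=k!^2$. Here $\EE[e^{c|\xi|}]$ is finite exactly when $c<2$. So the constant $2$ in Theorem~\ref{thm.compact} cannot be lowered.

Next let $\mu_2^{n^2}\rtimes(\Sigma_n\times\Sigma_n)$ act on $\CC^{n^2}$. Its trace is a sum of $ff'$ independent signs, where $f$ and $f'$ count the fixed points of two independent permutations. So $M_k\leq(2k-1)!!\,\mathrm{Bell}_k^2$. In particular every coefficient of the generating function is bounded, and a subsequence converges. Since $\mathrm{Bell}_k^{1/k}=o(k)$, we have $\sum M_k/(3k)!<\infty$, and therefore $\EE[e^{|\xi|^{2/3}}]<\infty$. On the other hand, ordering the edges of a path in the complete bipartite graph gives $o_k\geq k!/2$. By Lemma~\ref{lem.moments}, $M_k\geq k!^2/2$, so $\EE[e^{2|\xi|}]=\infty$. Thus Theorem~\ref{thm.finite} fails for $\alpha=2/3$.
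\end{example}

\subsection{Tools}

\begin{lemma}\label{lem.gauss}
Let $V$ be a representation of $G$, let $L\trianglelefteq G$, and put $P=(h_2\circ\br V)^L$. Let $\cA$ be the algebra of real linear $L$-endomorphisms of $V$.
\begin{enumerate}
\item The $G$-series $P$ is determined by $\cA$ together with its transposition, its $G$-action, and the element $J\in\cA$ given by multiplication by $i$.
\item $P=\phi_*(h_2\circ\br Y)$ for a surjection $\phi:G'\to G$ and a representation $Y$ of $G'$ with $\dim_{\mathbb R}Y=\dim_{\mathbb R}\cA$.
\item Suppose that $L$ acts as a product of groups $\mathrm O(m)$, $\mathrm{SO}(m)$, $\mathrm U(m)$, $\mathrm{SU}(m)$, $\mathrm{Sp}(m)$ with every $m>d$, and that $V$ is a sum of natural representations of the factors and their conjugates. Then $(\Exp\br V)^L=\Exp(P)$ in degrees at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $V\otimes_{\mathbb R}\CC=V\oplus\overline V$. The real inner product identifies $((V\oplus\overline V)^{\otimes2})^L$ with $\cA\otimes_{\mathbb R}\CC$. The flip becomes transposition, and the four summands are the joint eigenspaces of left and right multiplication by $J$. This determines every coefficient of $P$.

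(2) The algebra $\cA$ is a product of matrix algebras over $\mathbb R$, $\CC$ and $\mathbb H$, so it is spanned by its group $O$ of orthogonal elements. Take $Y=\cA$, with the trace form and with left multiplication by $J$ as complex structure. Let $G'=O\rtimes G$ act, with $O$ acting through right multiplication. The commutant of $O$ on $Y$ is $\cA$ acting on the left, so (1) applies.

(3) By the first and second fundamental theorems of invariant theory \cite{Weyl}, the $G$-equivariant multiplication map $\Exp(P)\to(\Exp\br V)^L$ is bijective in these degrees.
\end{proof}

\subsection{Construction of the limits}

\begin{proof}[Proof that (3) implies (2) in Theorems~\ref{thm.compact} and~\ref{thm.finite}]
Fix $d$. Say that a $K$-series $F$ is \emph{realized} by a surjection $\pi:G\to K$ and a representation $V$ of $G$ if $\pi_*\Exp\br V=\Exp F$ in degrees at most $d$. We show by induction that every L\'evy exponent is realized.

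A drift is realized with $G=K$, and a sum is realized by the fibre product over $K$. Suppose that $K'\leq K$ has index $r$ and that $(G',V')$ realizes the $K'$-series $F'$. Coset representatives give an embedding $K\to K'\wr\Sigma_r$. Let $G$ be the preimage of $K$ in $G'\wr\Sigma_r$, acting on $(V')^r$. The invariants of $\ker(G\to K)$ are obtained by tensor induction, so $G$ realizes $\Ind F'$. It remains to treat one Gaussian or jump term coming from a surjection $K'\to K$.

For a Gaussian term $\phi_*(h_2\circ\br Y)$, let $\cA$ be the real commutant of $\ker\phi$ on $Y$. Put $V=Y^{m}$ with $m>d$. Let $L$ be the group of real linear isometries of $V$ that commute with $\cA$. It is a product of orthogonal, unitary and symplectic groups as in Lemma~\ref{lem.gauss}-(3), and its commutant is $\cA$. It is complex linear, is normalized by $K'$, and contains the image of $\ker\phi$. By Lemma~\ref{lem.gauss}-(1) and (3), $L\rtimes K'$ realizes the term.

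For a jump term $\psi_*(\Exp F')_{\geq2}$, let $(H,W)$ realize $F'$, and put $N=\ker(H\to K)$. Take $n\geq d+2$. By Lemma~\ref{lem.polya}, $H\wr_N\Sigma_n$ acting on $W^n$ realizes $\psi_*(\Exp F')-1$. Deleting the subrepresentation $(W^n)^{N\wr\Sigma_n}$ removes the part of degree $1$.

Taking the image of $G$ in $\mathrm U(V)$ and letting $d\to\infty$ shows that $(\Exp F)^K$ is a limit of compact matrix groups. If $F$ is toral, the identity component $G^\circ$ of each of these matrix groups is a torus. Some finite subgroup $\Phi$ meets every component \cite[Lemme~5.11]{BS}. For large $r$, the finite group generated by $\Phi$ and the $r$-torsion of $G^\circ$ has the same invariants as $G$ in degrees at most $d$. So a toral exponent gives a limit of finite groups.

It remains to bound the moments. For a series $P$, let $P_{a,b}$ be the coefficient of $t_1\cdots t_a\bar t_1\cdots\bar t_b$, and put
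\[ \epsilon(P)=\sum_{a,b}\dim P_{a,b}\,\frac{z^{a+b}}{a!\,b!}. \]
The exponential formula gives $\epsilon(\Exp P)=\exp\epsilon(P)$. Also, $\epsilon(\phi_*P)$ is bounded coefficientwise by a constant times $\epsilon(P)$. By induction, $\epsilon(F)$ is entire for every L\'evy exponent $F$. Hence $\sum M_kz^{2k}/k!^2$ is entire, and $\EE[e^{c|\xi|}]<\infty$ for all $c$.
\end{proof}

\section{Completeness of the classification}\label{s.tame}

In both theorems (2) plainly implies (1). This section proves that (1) implies (3).

\subsection{Tame sequences}
Fix a nonprincipal ultrafilter $\omega$ on the positive integers. From now on, groups, representations and their numerical invariants are sequences indexed by $\nu$, and assertions are meant to hold for $\omega$-almost all $\nu$. We usually suppress $\nu$. An integer is \emph{bounded} if it is almost everywhere constant, and a vector space is bounded if its dimension is. The order $k$ of a moment is always an ordinary integer. An estimate such as $M_k\leq k^{O(k)}$ includes the assertion that each $M_k$ is bounded. We write $P\sim P'$ if two series agree in each fixed degree.

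A L\'evy exponent is \emph{bounded} if it is given by a nested formula \eqref{eq.levy} of fixed shape, in which all the representations $A$, $Y_i$ and the indices of the images of all the homomorphisms are bounded. Its coefficients are then bounded.

\begin{definition}
A representation $V$ of $G$ is \emph{tame} if every $M_k$ is bounded, and either $\sum4^kM_k/(2k)!<\infty$, or $G$ is finite and \eqref{eq.moderate} holds.
\end{definition}

In both cases \eqref{eq.moderate} holds. Tameness passes to subrepresentations and to subgroups of bounded index. By Lemma~\ref{lem.moments}-(1), it passes to a summand of a decomposition under its stabilizer. It survives the addition of a bounded representation, since that changes the trace by a bounded amount.

A group is \emph{small} if no subgroup of it has a quotient $\Alt_n$ with $n$ unbounded. Smallness passes to subgroups, quotients and extensions. Abelian groups are small. So are groups with a bounded faithful representation, by Jordan's theorem and \cite[Lemme~5.11]{BS}. For unbounded $n$, the groups $\Alt_n$, $\mathrm{PSU}(n)$, $\mathrm{PSO}(n)$ and $\mathrm{PSp}(n)$ are not small.

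The next lemma uses a compact version of the ultraproduct of Tannakian categories; compare \cite{Crumley}.

\begin{lemma}\label{lem.limit}
Let $F$ be a bounded L\'evy exponent over $K$. Then there is a single compact group $K_\omega$, and a L\'evy exponent $F_\omega$ over it, such that $(\Exp F)^K\sim(\Exp F_\omega)^{K_\omega}$. If $F$ involves only finite groups and no Gaussian terms, then $F_\omega$ is toral.
\end{lemma}

\begin{proof}
A bounded representation $\rho=(\rho_\nu:K_\nu\to\mathrm U(d_\rho))$ gives a representation $\rho_\omega=\lim_\omega\rho_\nu$ of the abstract group $\prod_\nu K_\nu$. Let $K_\omega$ be the closure of the image of this group in $\prod_\rho\mathrm U(d_\rho)$. Each $\rho_\omega$ is a representation of $K_\omega$. Its formation commutes with sums, tensor products, conjugates and symmetric powers.

Let $p$ be the limit of the projections onto the invariants of $\rho_\nu$. Its range is fixed by $K_\omega$. By Carath\'eodory's theorem, $p$ lies in the convex hull of $\rho_\omega(K_\omega)$, so it fixes every invariant vector. Thus $\rho\mapsto\rho_\omega$ preserves dimensions of invariants, hence dimensions of $\mathrm{Hom}$ spaces, and hence irreducibility. By the Stone--Weierstrass theorem, every irreducible representation of $K_\omega$ is some $\rho_\omega$.

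A homomorphism $\phi:K'\to K$ induces $\phi_\omega:K'_\omega\to K_\omega$. Suppose that its image has bounded index. For bounded $Y$ and $\rho$, adjunction gives
\[ \dim\mathrm{Hom}\bigl(\rho_\omega,(\phi_*Y)_\omega\bigr)=\dim\mathrm{Hom}\bigl(\rho_\omega\circ\phi_\omega,Y_\omega\bigr). \]
Taking $Y$ trivial shows that $L^2(K_\omega/\phi_\omega(K'_\omega))$ is finite dimensional, so $\phi_\omega$ is open. The same identity then gives $(\phi_*Y)_\omega=\phi_{\omega*}Y_\omega$. We obtain $F_\omega$ by applying these constructions to all the data of $F$.

If the $K_\nu$ are finite, Jordan's theorem gives an integer $e$, depending only on $d_\rho$, such that all $e$th powers in $\rho_\nu(K_\nu)$ commute. The same then holds in $\rho_\omega(K_\omega)$. So the identity component of $K_\omega$ is abelian.
\end{proof}

\subsection{Simple groups}

\begin{lemma}\label{lem.affine}
Let $p$ be prime and $p^d$ unbounded. Then the number of orbits of $\mathrm{GL}_d(\FF_p)$ on $k$-tuples of vectors does not satisfy a bound $k^{O(k)}$.
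\end{lemma}

\begin{proof}
The orbits correspond to the subspaces of $\FF_p^k$ of codimension at most $d$. For $k=2$ there are more than $p$ of them. If $d$ is unbounded, there are at least $2^{\lfloor k^2/4\rfloor}$.
\end{proof}

\begin{lemma}\label{lem.simple}
Let $T$ be a nonabelian finite simple group of unbounded order, and let $T\leq\Gamma\leq\Aut(T)$. Let $S$ be a faithful projective representation of $\Gamma$ with $M_k\leq k^{O(k)}$. Then $T=\Alt_n$, and each irreducible constituent of $S|_T$ is the restriction of a Specht module $S^{(n-j,\mu)}$ with $j=|\mu|$ bounded.
\end{lemma}

\begin{proof}
By the classification, $T$ is alternating or of Lie type over a field $\FF_q$.

\emph{Lie type, bounded rank.} Here $q$ is unbounded, $|\Gamma|\leq q^{O(1)}$, and $\dim S\geq(q-1)/2$ by \cite{LS}. So $M_k\geq(\dim S)^{2k}/|\Gamma|$ is unbounded for some $k$, a contradiction.

\emph{Lie type, unbounded rank.} Now $S|_T$ lifts to a group $L$ that is special linear, special unitary, symplectic or spin. For a long root subgroup $X\cong\FF_q$ of $L$, let $\pi_X$ be the orthogonal projection onto $S^X$. In the first three types these subgroups are the transvection groups. The long root subgroups form one conjugacy class, which is stable under automorphisms, so $\Gamma$ permutes the set $\Pi$ of these projections. Their normalizers are parabolic. By the Bruhat decomposition, the number of orbits of $L$ on pairs of them is at most an absolute constant $s$.

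In each type, $L$ contains a subgroup $L_0=\mathrm{Sp}_{2m}(\FF_q)$, with $m$ unbounded, whose transvection groups
\[ X_v=\{x\mapsto x+a(x,v)v: a\in\FF_q\} \]
are long root subgroups of $L$. To see this, use $\mathrm{Sp}_{2m}\leq\mathrm{SL}_{2m}$, $\mathrm{Sp}_{2m}\leq\mathrm{SU}_{2m}$, and a Levi subgroup of type $A$ in the spin case. Write $\pi_v=\pi_{X_v}$.

We claim that $S^{X_v}\neq S^{L_0}$. As $v$ runs over a totally isotropic $3$-space, the $X_v$ generate an abelian group, which $g\mapsto g-1$ identifies with an $\FF_q$-vector space. Choose a character of this group occurring in the nonzero space $(S^{L_0})^\perp$. It factors through an $\FF_q$-linear form $\ell$. The ternary quadratic form $v\mapsto\ell((\cdot,v)v)$ has a nontrivial zero $v$, and the character is trivial on this $X_v$. The claim follows for all $v$ by conjugacy.

Next we claim that $\pi_v$ and $\pi_w$ commute if and only if $(v,w)=0$. One direction is clear. Suppose they commute for one pair with $(v,w)\neq0$, and hence for every such pair. Work in the orthogonal complement of the invariants of $\langle X_v,X_w\rangle=\mathrm{SL}_2(\FF_q)$. Any two of the $q+1$ transvection subgroups generate this group, so their projections have mutually orthogonal ranges there. If $\eta\neq0$ were in the range of $\pi_w$, then $\pi_v\eta=q^{-1}\sum_{g\in X_v}g\eta$ would be a sum of nonzero orthogonal vectors, contradicting $\pi_v\pi_w=0$. So these ranges vanish, and $\pi_v=\pi_w$ on $S$. It follows that all the $\pi_v$ are equal. Then $S^{X_v}=S^{L_0}$, contrary to the first claim.

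Take a symplectic basis $a_j,b_j$. For $\mathcal E\subseteq[k]\times[k]$, put $v_i=a_{k+1}+\sum_{(i,j)\in\mathcal E}a_j$. Then $\pi_{v_i}$ and $\pi_{b_j}$ fail to commute exactly when $(i,j)\in\mathcal E$. So $\Gamma$ has at least $2^{k^2}$ orbits on $\Pi^{2k}$.

The projections in $\Pi$ have the same nonzero rank. For $\pi\in\Pi$, the function $\pi'\mapsto\tr(\pi\pi')$ takes at most $s$ values on $\Pi$, and it equals $\tr\pi$ only at $\pi'=\pi$. Use Lagrange interpolation, and homogenize with the linear function $\tr\pi'$. This shows that every function on $\Pi$ is the restriction of a homogeneous polynomial of degree $s$. So the tensors $\pi^{\otimes s}$ are linearly independent. Orbit sums now give $M_{2sk}\geq2^{k^2}$, a contradiction.

\emph{Alternating groups.} Let $Y$ be an irreducible constituent of $S$ under the double cover of $\Alt_n$. Let $\cA\subseteq\End(Y)$ be the span of $1$ and the lifts of the $3$-cycles. The powers $\cA^l$ are submodules of $\End(Y)$, and they increase strictly until they fill it. Since $\End(Y)$ has bounded length, $\dim Y\leq n^{O(1)}$. Spin representations have degree exponential in $n$, by Schur, so $Y$ is not one. An irreducible representation $S^\lambda$ of $\Sigma_n$ of degree at most $n^{O(1)}$ has $\max(\lambda_1,\lambda_1')\geq n-O(1)$, by \cite{Rasala}. This gives the result.
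\end{proof}

\subsection{Primitive groups}
The next lemma can also be extracted from \cite{KLM}.

\begin{lemma}\label{lem.perm}
Let $\Gamma$ be a primitive permutation group on a set $\Omega$ of unbounded size. Suppose that $o_k\leq k^{\gamma k}$ for some $\gamma<2$ and all large $k$. Then $\Gamma\supseteq\Alt(\Omega)$.
\end{lemma}

\begin{proof}
The number of orbits on $\Omega^k$ is at most $k^{O(k)}$. In particular the rank $\rho$ is bounded. By Lemma~\ref{lem.affine}, $\Gamma$ is not affine, so its socle is $T^l$ with $T$ nonabelian simple. By the O'Nan--Scott theorem \cite[Chapter~4]{DM}, there are two cases. Either $|\Omega|\geq|T|^{l/2}$, or $\Omega=\Delta^l$ and $\Gamma\leq\Gamma_0\wr\Sigma_l$, where $\Gamma_0$ is primitive on $\Delta$ with socle $T$.

Consider the first case. Join each point to its images under the simple factors of the socle. This gives a connected invariant graph, whose diameter is less than $\rho$. So $|\Omega|\leq(l|T|)^\rho$, and $l$ is bounded. As $T$ is $2$-generated, $|\Gamma|\leq l!\,|T|^{2l}\leq l!\,|\Omega|^4$. There are then unboundedly many orbits on $\Omega^5$, a contradiction.

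In the second case $l<\rho$, so $|\Delta|$ is unbounded. Diagonal tuples show that $\Gamma_0$ has at most $k^{O(k)}$ orbits on $\Delta^k$. Lemma~\ref{lem.simple}, applied to $\CC[\Delta]$, gives $T=\Alt_n$ and $|\Delta|\leq n^{O(1)}$. A subgroup of $\Alt_n$ or $\Sigma_n$ of polynomial index stabilizes a set of bounded size and contains the alternating group of its complement \cite[Theorems~5.2A and 5.2B]{DM}. So $\Delta$ is the set of $j$-subsets of $[n]$, with $j$ bounded.

Suppose that $jl\geq2$, and put $r=\lceil k/\log k\rceil$. For large $k$, at least $\binom r2$ points of $\Omega$ are built from subsets of $[r]$. Each orbit contains at most $r!^l\,l!$ tuples of such points. Hence
\[ o_k\geq\frac{\bigl(\binom r2-k\bigr)^k}{r!^l\,l!}=k^{(2-o(1))k}, \]
a contradiction. So $j=l=1$.
\end{proof}

The proof of the next proposition begins with the usual Aschbacher reduction, as in \cite{GT2}.

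\begin{proposition}\label{prop.primitive}
Let $V$ be a tame, primitive and unbounded representation of $G$. Then $V=A\otimes S$ as projective representations, where $A$ is bounded and $S$ is the natural representation of a group
\[ L\in\{\Alt_n,\ \mathrm{SU}(n),\ \mathrm{SO}(n),\ \mathrm{Sp}(n)\}. \]
The image of $G$ in $\mathrm{PU}(S)$ contains $T=L/Z(L)$ as a normal subgroup with trivial centralizer.
\end{proposition}

\begin{proof}
Choose a factorization $\End(V)=\End(S_1)\otimes\cdots\otimes\End(S_r)$ into $*$-subalgebras permuted by $G$, with all $\dim S_i\geq2$ and $r$ maximal. Grading by the number of traceless factors shows that $r<M_2$. So some factor $S$ is unbounded. Let $\Gamma\leq\mathrm{PU}(S)$ be the group induced by its stabilizer. Then $M_k(\Gamma,S)\leq r!\,M_k(G,V)$.

A nontrivial decomposition of $S$ could be transported by $G$ to give one of $V$. A factorization of $\End(S)$ permuted by $\Gamma$ could be transported to increase $r$. So neither exists. Hence the only $\Gamma$-stable unital $*$-subalgebras of $\End(S)$ are $\CC$ and $\End(S)$. In particular, every nontrivial normal subgroup of $\Gamma$ acts irreducibly. Let $T$ be a minimal nontrivial normal subgroup. It is either elementary abelian, or a product of nonabelian simple groups that are finite or connected.

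Suppose that $T\cong\FF_p^d$. By irreducibility, its commutator pairing is nondegenerate, so lifts of its elements form a basis of $\End(S)$. For lifts $g_1,\dots,g_k$, the tensor
\[ g_1\otimes\cdots\otimes g_k\otimes(g_1\cdots g_k)^{-1} \]
depends only on the underlying element of $T^k$. These tensors are linearly independent and are permuted by $\Gamma$. So $M_{k+1}(\Gamma,S)$ is at least the number of orbits of $\mathrm{GL}_d(\FF_p)$ on $T^k$. This contradicts Lemma~\ref{lem.affine}.

So $T$ is a product of nonabelian simple groups. These are perfect, so lifts of distinct factors commute, and their spans factorize $\End(S)$. Hence $T$ is simple. Its centralizer is trivial, by perfectness and Schur's lemma.

\emph{Suppose that $T$ is finite.} By Lemma~\ref{lem.simple}, $T=\Alt_n$ and $S=S^{(n-j,\mu)}$ with $j\geq1$ bounded. The character of $S$ is a fixed polynomial in the cycle counts $c_1,\dots,c_j$, and it has degree $j$ in $c_1$ when the others vanish \cite[I.7, Example~14]{Macdonald}. The $c_i$ have the moments of independent Poisson variables of means $1/i$, by \cite{DS} and the $(n-2)$-transitivity of $\Alt_n$. The event $c_1=\lceil k/\log k\rceil$, $c_2=\cdots=c_j=0$ has Poisson probability $e^{-O(k)}$. Therefore
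\begin{equation}\label{eq.alt}
M_k(\Gamma,S)\geq\tfrac12M_k(T,S)\geq k^{(2j-o(1))k}.
\end{equation}
By \eqref{eq.moderate}, $j=1$.

\emph{Suppose that $T$ is connected.} Then $G$ is infinite and $[\Gamma:T]\leq6$, so $\sum4^kM_k(T,S)/(2k)!<\infty$. Let $\cA\subseteq\End(S)$ be the span of $1$ and the Lie algebra of $T$. As in Lemma~\ref{lem.simple}, $\cA^l=\End(S)$ for a bounded $l$. So $T$ is classical of unbounded rank, and every difference of weights of $S$ is a sum of at most $l$ roots. Apply this to $\lambda-w_0\lambda$, where $\lambda$ is the highest weight. We find that $\lambda$ is integral and that $j=\sum|\lambda_i|$ is bounded in the standard coordinates. In type $A$ we normalize the middle coordinate to be $0$.

By \cite{Koike,KT}, the character of $S$ is a product $s_\kappa\overline{s_{\kappa'}}$ of Schur functions with $|\kappa|+|\kappa'|=j$, plus a fixed combination of such products of degree at most $j-2$. Here $\kappa'$ is empty outside type $A$. As a polynomial in the traces $p_i=\tr(g^i)$ in the natural representation and their conjugates, the character is thus
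\[ \gamma\,p_1^{|\kappa|}\,\overline{p_1}^{\,|\kappa'|}+\bigl(\text{terms of degree at most $j-2$ in }p_1,\overline{p_1}\bigr), \]
where $\gamma>0$, and $\gamma\geq\frac12$ if $j=2$. By \cite{DS}, the $p_i$ have the moments of independent Gaussians, and $p_1$ is a standard real or complex Gaussian. Imposing determinant $1$ does not affect moments of fixed order.

Suppose that $j\geq2$. On the event $|p_2|,\dots,|p_j|\leq1$, twice the modulus of the polynomial is at least $|p_1|^2-O(1)$. But $\EE[e^{|p_1|^2}]=\infty$ in both the real and the complex case. This contradicts the convergence of $\sum4^kM_k(T,S)/(2k)!$. So $j=1$.

It remains to exclude a second unbounded factor $S'$. If there were one, we would have $r!\,M_k(G,V)\geq M_k(S)M_k(S')$, where the moments on the right are taken over the subgroup fixing all the factors. The right side is at least $k!^2$. If $G$ is finite, it is at least $k^{(4-o(1))k}$ by \eqref{eq.alt}. So neither alternative in the definition of tameness could hold.
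\end{proof}

\subsection{The structure of tame groups}
Only part (i) of the next proposition is needed for the main theorems. Parts (ii) and (iii) make the induction work.

\begin{proposition}\label{prop.structure}
Let $G\leq\mathrm U(V)$ be tame. Then there are a normal subgroup $D\trianglelefteq G$ and a bounded L\'evy exponent $F$ over $G$ such that:
\begin{enumerate}
\item[(i)] $(\Exp\br V)^D\sim\Exp F$;
\item[(ii)] every $Q\trianglelefteq G$ with $\End_Q(V)$ bounded contains $D$;
\item[(iii)] $G/D$ is small.
\end{enumerate}
If $G$ is finite, then $F$ involves only finite groups and no Gaussian terms.
\end{proposition}

\begin{proof}
The representation $V$ has bounded length. Write $V=U_0\oplus V_\infty$, where $U_0$ is the sum of its bounded irreducible constituents. We use induction on the integer $M_2(G,V_\infty)$. If $V_\infty=0$, take $D=1$ and $F=\br V$.

\emph{Step 1: simple quotients.} Choose a decomposition $V_\infty=\bigoplus_aY_a$ with boundedly many summands that has no proper refinement with boundedly many summands. One exists because $\End(V)$ has bounded length. Each $Y_a$ is an unbounded irreducible tame representation of $G_a$. There are two possibilities.

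If $Y_a$ is primitive, Proposition~\ref{prop.primitive} gives $Y_a=A_a\otimes S_a$ and a simple group $T_a$. Otherwise, take a coarsest nontrivial decomposition $Y_a=\bigoplus_{x\in\Omega_a}Y_{a,x}$. Then $|\Omega_a|$ is unbounded, and $G_a$ is primitive on $\Omega_a$. By Lemmas~\ref{lem.moments}-(2) and~\ref{lem.perm}, $G_a$ covers $T_a=\Alt(\Omega_a)$.

In both cases we get a homomorphism $G_a\to\Aut(T_a)$ whose image contains $T_a$ with index at most $2$. Its kernel has unbounded commutant on $Y_a$. Make these choices for one $a$ in each orbit, and transport them by $G$.

Let $G^0$ consist of the elements that fix every $a$ and map into every $T_a$. It is normal of bounded index in $G$, so it maps onto each $T_a$. Collect the $Y_a$ according to the kernel of $G^0\to T_a$. This gives
\[ V=U_0\oplus U_1\oplus\cdots\oplus U_r \]
and simple quotients $T_i=G^0/B_i$ for $1\leq i\leq r$, with the $B_i$ distinct. The group $G$ permutes $U_1,\dots,U_r$. Let $G_i$ be the stabilizer of $U_i$, and let $\Gamma_i$ be its image in $\mathrm U(U_i)$. Conjugation gives a map $G_i\to\Aut(T_i)$. It extends the maps $G_a\to\Aut(T_a)$ for $Y_a\subseteq U_i$, so it factors through $\Gamma_i$.

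In Steps 2 and 3 we find $E_i\trianglelefteq\Gamma_i$ such that:
\begin{enumerate}
\item[(a)] $(\Exp\br{U_i})^{E_i}\sim\Exp F_i$ for a bounded L\'evy exponent $F_i$ over $G_i$;
\item[(b)] $E_i$ covers $T_i$, and it lies in every subgroup of $\Gamma_i$ that is normalized by $E_i$ and covers $T_i$;
\item[(c)] $\Gamma_i/E_i$ is small.
\end{enumerate}
By \S\ref{ss.groups}, for the second part of (b) it is enough that no proper normal subgroup of $E_i$ covers $T_i$.

\emph{Step 2: $T_i$ is connected.} This case does not occur when $G$ is finite. The Lie algebra of $G^0$ has a unique simple ideal that maps onto the Lie algebra of $T_i$. Let $E_i$ be the image in $\Gamma_i$ of the corresponding connected subgroup. It acts projectively trivially on each bounded factor $A_a$. So $E_i$ is $\mathrm{SU}(n)$, $\mathrm{SO}(n)$ or $\mathrm{Sp}(n)$, and $U_i$ is a sum of boundedly many natural representations and their conjugates.

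Lemma~\ref{lem.gauss}-(2) and (3) give (a), and (b) is clear. The centralizer of $E_i$ in $\Gamma_i$ acts faithfully by multiplication on the bounded algebra $\End_{E_i}(U_i)$. Together with $E_i$ it generates a subgroup of index at most $2$. This gives (c).

\emph{Step 3: $T_i=\Alt_n$.} Now $G_i$ maps to $\Aut(T_i)=\Sigma_n$. Let $U'$ be the sum of the imprimitive $Y_a\subseteq U_i$, and let $U''$ be the sum of the primitive ones. Identify each $\Omega_a$ with $[n]$ by matching point stabilizers in $T_i$. This is $G_i$-equivariant, so $G_i$ permutes the spaces $U'_x=\bigoplus_aY_{a,x}$ through $\Sigma_n$.

Let $S$ be the natural representation of $\Sigma_n$, pulled back to $G_i$. A primitive $Y_a\subseteq U_i$ is $A_a\otimes S$, where $A_a$ is now a linear representation of $G_a$. By the projection formula, $U''=A\otimes S$ for a bounded representation $A$ of $G_i$, and $A$ factors through $\Gamma_i$. Adding $A$ replaces $S$ by $\CC^n$. So $\Gamma_i$ has a faithful tame representation with a decomposition
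\[ U_i\oplus A=\bigoplus_{x\in[n]}V_x,\qquad V_x=U'_x\oplus A. \]

Let $H$ be the group induced on $W=V_1$ by its stabilizer. It is tame, and $W_\infty\subseteq U_1'$. If $U_1'\neq0$, its $G$-translates form a decomposition of a subrepresentation of $V_\infty$. By Lemma~\ref{lem.moments}-(1), we have $M_2(H,W_\infty)<M_2(G,V_\infty)$ in either case. By induction, $H$ has a subgroup $D_H$ and an exponent $F_H$ satisfying (i)--(iii).

We use Lemma~\ref{lem.moments}-(3) twice. In both uses it is applied to the preimage $\Gamma$ of $\Alt_n$ in $\Gamma_i$, to the summands $V_1,\dots,V_m$, and to $k=bm$. Fix $b$ so that $3-1/b$ exceeds the exponent $\beta$ in \eqref{eq.moderate} for this representation. Then we cannot have $\delta\geq k^{(1-o(1))k}$ as $m\to\infty$.

\emph{Condition $(*)$ holds for $\Gamma_i$.} Suppose that it fails. Let $B=\ker(\Gamma_i\to\Sigma_n)$. The quotient of $H$ by the image of $B$ then contains $\Alt_{n-1}$. By (ii) and (iii) for $H$, the algebra $\End_B(W)$ is unbounded. It is a representation of $\Alt_{n-1}$ whose $k$th moment is at most $2M_{2k}(H,W)$, so it has a nontrivial constituent. By Lemma~\ref{lem.simple}, this constituent is $S^{(n-1-j,\mu)}$ with $j\geq1$ bounded.

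By the branching rule, $\Alt_{n-m}$ fixes a subspace of this module of dimension at least $\binom{m-1}j$. This is at least $m-1$ when $m\geq j+2$. The same applies to $\End_B(V_x)$ for each $x\leq m$. Tensoring these invariant endomorphisms gives $\delta\geq(m-1)^k=k^{(1-o(1))k}$, a contradiction.

Theorem~\ref{thm.wreath} now gives $N\trianglelefteq H$ with $E_n(N)\leq\Gamma_i\leq H\wr_N\Sigma_n$.

\emph{The algebra $\cB=\End_N(W)$ is bounded.} The components of an element of $\Gamma$ agree modulo $N$. So the common stabilizer of $1,\dots,m$ acts on $\cB^{\otimes k}$ diagonally by automorphisms, and
\[ \delta\geq\dim(\cB^{\otimes k})^{\Aut(\cB)}. \]
Suppose that $\cB$ is unbounded. If it has at least $k$ simple factors, the orbits on $k$-tuples of minimal central idempotents give $\delta\geq\mathrm{Bell}_k$. Otherwise some factor is a matrix algebra of size at least $k$. Then the permutation operators, summed over the $k$th tensor powers of the simple factors, give $\delta\geq k!$. Both bounds are $k^{(1-o(1))k}$, a contradiction.

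So $N\supseteq D_H$ by (ii). Put $E_i=E_n(N)$. Lemma~\ref{lem.E} gives (b). Since $H/N$ is small and $(N\wr\Sigma_n)/E_i$ is abelian, (c) holds.

For (a), put $R=(\Exp\br W)^N\sim(\Exp F_H)^N$. Theorem~\ref{thm.wreath} gives
\[ (\Exp\br{U_i\oplus A})^{E_i}\sim\Exp(R-1). \]
The kernel of $E_i$ on $A$ has small quotient, so it covers $T_i$. By (b), $E_i$ acts trivially on $A$. Thus the part of $R$ of degree $1$ is $\br{U_i^{E_i}\oplus A}$, and it is bounded. Dividing by $\Exp\br A$ gives (a) with
\[ F_i=\br{U_i^{E_i}}+\psi_*\bigl(\Exp\,\theta^*F_H\bigr)_{\geq2}. \]
Here $\psi$ and $\theta$ are the projections of $G_i\times_{H/N}H$ onto $G_i$ and $H$. Both are surjective, so $F_i$ is a bounded L\'evy exponent by \S\ref{ss.levy}.

\emph{Step 4: independence of the $U_i$.} For $0\leq j\leq r$, let $C_j$ be the kernel of $G^0$ on $U_j$. By (b), $E_j\leq G^0/C_j$ for $j\geq1$. We claim that $C_j$ covers $T_i$ whenever $i\neq j$.

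If not, then $C_j\subseteq B_i$, and $T_i$ is a quotient of $G^0/C_j$. This is impossible for $j=0$, since $U_0$ is bounded. For $j\geq1$, the groups $B_i$ and $B_j$ are distinct maximal normal subgroups of $G^0$, so $B_i$ covers $T_j$. By (b), $B_i/C_j\supseteq E_j$. Then $T_i$ is a quotient of a subgroup of $\Gamma_j/E_j$, contrary to (c). This proves the claim.

By \S\ref{ss.groups}, $\bigcap_{j\neq i}C_j$ covers $T_i$. By (b), it contains $E_i$, extended by the identity outside $U_i$. So $G^0$ contains $D=E_1\times\cdots\times E_r$. Property (b) characterizes $E_i$, so $G$ permutes these factors and $D\trianglelefteq G$. We have
\[ (\Exp\br V)^D=\Exp\br{U_0}\otimes\bigotimes_{i\geq1}(\Exp\br{U_i})^{E_i}. \]
The factors in one $G$-orbit form a tensor induced representation. So (i) holds with $F=\br{U_0}+\sum_i\Ind_{G_i}^GF_i$, where $i$ runs over orbit representatives.

For (ii), suppose that $\End_Q(V)$ is bounded. Then so is $\End_{Q\cap G^0}(V)$, while $\End_{B_i}(V)$ is not. So $Q\cap G^0$ covers each $T_i$. Hence $Q\cap E_i$ does too, and $Q\supseteq E_i$ by (b).

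For (iii), the group $G^0/D$ embeds in $\mathrm U(U_0)\times\prod_i\Gamma_i/E_i$, and $G/G^0$ has bounded order. The final assertion follows from the construction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm.compact} and~\ref{thm.finite}}
Assume (1) in either theorem, and let $G$ be the given sequence of groups. It is tame. By Proposition~\ref{prop.structure}-(i) and Lemma~\ref{lem.limit},
\[ Z\sim Z_G=\bigl((\Exp\br V)^D\bigr)^G\sim(\Exp F)^G\sim(\Exp F_\omega)^{K_\omega}. \]
The two ends do not depend on $\nu$, so they are equal. If the groups are finite, then $F_\omega$ is toral. This proves (3). \qed

\end{document}
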